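\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\renewcommand{\theprop}{A.\arabic{prop}}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{Communicating the Intersection of Lists\\ Over a Noisy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $m$ transmitters holds a list drawn from the same $M$ messages. The lists are independent and uniformly distributed with given sizes. The transmitters take turns on a discrete memoryless channel whose output is heard by all, and a receiver must produce $L$ messages, at least $T$ of which lie on every list. We find the exact threshold for vanishing error probability, with no limit on interaction, when $m$ and the densities of the lists are fixed and $T$ and $L$ grow linearly with the block length. The threshold compares the Shannon capacity with a rate obtained from one explicit scalar differential equation. The same equation gives the infinite-round rate-distortion function of the AND of $m$ independent bits, for all positive miss and false alarm probabilities, when the decision is made from the transcript.
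\end{abstract}

\section{Introduction}

A classical channel code conveys one prescribed message. Ko\c{c}ak and Erkip \cite{ke} relaxed this goal at both ends. Their transmitter has $K$ acceptable messages out of $M$, their receiver names $L$, and any $T$ matches will do. They gave necessary and sufficient conditions for reliable communication, which agree for $T=1$, and motivated the problem by the announcement of free resource blocks and of search results.

In these applications there is often no terminal that knows the acceptable messages. A resource block must be free at several sites, and a document must appear in the index of each keyword, while the indices are kept on different servers. The acceptable messages then form the intersection of $m$ separately held lists. One transmitter can simply pick the acceptable messages that are cheapest to describe. Several transmitters must discover them together, and must decide at every moment who should speak, how much to reveal, and which candidates to abandon.

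In this paper we solve this problem for independent lists of fixed densities, with $T$ and $L$ proportional to the block length. Theorems \ref{suff} and \ref{nec} show that communication is possible if the rate $\mathcal R$ of Definition \ref{rate} is below the capacity $C$, and impossible if it is above. The optimal scheme shrinks a public set of candidates in many small steps. At each step a transmitter whose list is sparsest among the candidates discards some of them, deliberately including some of its own messages. The right proportion to give up follows the differential equation (\ref{ode}).

The closest earlier work is on interactive source coding, which goes back to Kaspi \cite{kaspi}. Ma and Ishwar \cite{mi} characterized the two-terminal sum-rate with unlimited interaction, with or without distortion, through a least separately concave majorant. They evaluated it for \emph{lossless} computation of the AND of two independent bits. A similar characterization for lossless computation by $m$ broadcasting terminals is given in \cite{mig}, where the AND of three bits is treated numerically. Braverman, Garg, Pankratov and Weinstein \cite{bgpw} found the \emph{zero-error} information complexity of the two-party AND for every prior, and Filmus, Hatami, Li and You \cite{fhly} treated more parties for special priors. When an error $\varepsilon$ is allowed, Dagan, Filmus, Hatami and Li \cite{dfhl} showed that the two-party saving has order $\varepsilon\log(1/\varepsilon)$ for priors of full support. To our knowledge, the exact tradeoff for independent inputs had not been determined even for two parties. Corollary \ref{rd} gives it for any number.

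Several of our tools come from these works. Each step of the scheme uses the random subset codebook of \cite{ke}, and alternating such steps recalls the protocol of H{\aa}stad and Wigderson \cite{hw}. The order of speakers is that of the lossless protocols in \cite{mi,bgpw}, and converses by separately concave functions are due to \cite{mi,mig,bgpw}. What is new is the rule for abandoning candidates, and the construction of a function that proves it optimal for every $m$.

\subsection{Notation}
\begin{itemize}
\item $[M]=\{1,\dots,M\}$ and $x^+=\max\{x,0\}$. Logarithms are natural.
\item $h(x)$ is the binary entropy, $d(x\|a)$ is the binary divergence, and $\logit x=\log\frac{x}{1-x}$.
\item For $\mathbf p\in(0,1)^m$ we put $p_*=\min_ip_i$, $P_0=\prod_ip_i$,
\[
N(q)=|\{i:p_i<q\}|,\qquad P(q)=\prod_i\max\{p_i,q\}.
\]
Thus $P'=NP/q$. For $\tau\in(P_0,1]$, $q_\tau$ is the unique point of $(p_*,1]$ with $P(q_\tau)=\tau$.
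\item Solutions of differential equations are continuous, and satisfy the equation away from the jumps of $N$.
\end{itemize}

\section{Problem Definition}

There are $m\ge1$ transmitters, one receiver, and a memoryless channel $(\mathcal X,\mathcal Y,\mathcal W)$ with finite alphabets and capacity $C$. Transmitter $i$ knows a uniformly distributed $K_i$-subset $\Lambda_i$ of $[M]$, and these lists are independent. Each channel use belongs to one transmitter, and all terminals observe its output.

\begin{definition}
An $(M,\mathbf K,L,T,n)$ \emph{list intersection code} has three parts:
\begin{itemize}
\item A schedule, which selects the transmitter $i_k$ of channel use $k\in[n]$ as a function of $Y^{k-1}$.
\item Encoders, which select the input $X_k$ as a function of $\Lambda_{i_k}$ and $Y^{k-1}$.
\item A decoder, which selects an $L$-subset $g(Y^n)$ of $[M]$.
\end{itemize}
Here $T\le L$, and the error probability is
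\[
\varepsilon_n=\Pr\{|g(Y^n)\cap\Lambda_1\cap\dots\cap\Lambda_m|<T\}.
\]
A family of codes is \emph{feasible} if $\varepsilon_n\to0$.
\end{definition}

\begin{remark}
For $m=1$ these are the list encoding/decoding codes of \cite{ke}, with feedback allowed.
\end{remark}

Unless stated otherwise, $m$ is fixed and, as $n\to\infty$,
\begin{equation}\label{scale}
\frac{K_i}M\to p_i\in(0,1),\quad \frac Tn\to t,\quad \frac Ln\to\ell,\quad \frac Mn\to s,
\end{equation}
where $0<t\le\ell<\infty$ and
\begin{equation}\label{range}
P_0\,\ell<t<P_0\,s .
\end{equation}
We allow $s=\infty$, in which case $M$ may grow arbitrarily fast. Apart from its endpoints, (\ref{range}) excludes only trivial cases. If $t<P_0\ell$, a fixed output list succeeds with probability tending to one. If $t>P_0s$, the intersection has fewer than $T$ elements with probability tending to one.

\begin{definition}
For $b\in(0,p_*]$, the \emph{discard curve} $a_b$ is the solution on $[p_*,1]$ of
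\begin{equation}\label{ode}
\frac{d}{dq}\logit a=-\bigl(N(q)-1\bigr)\frac{\logit q-\logit a}{q-a}
\end{equation}
with $a(p_*)=b$. The quotient is extended continuously to $a=q$. We write $D_b(q)=d(q\|a_b(q))$.
\end{definition}

Proposition \ref{curve} shows that these functions are well defined. In the scheme, $q$ is the density of the speaker's list among the candidates, and $a_b(q)$ is its density among the candidates being discarded.

\begin{definition}\label{rate}
With $\tau=t/\ell$, the \emph{rate} is
\[
\mathcal R=
\begin{cases}
\displaystyle\sup_{0<b\le p_*}\bigl[\ell D_b(q_\tau)-sD_b(p_*)\bigr], & s<\infty,\\[2mm]
\ell D_{p_*}(q_\tau), & s=\infty.
\end{cases}
\]
\end{definition}

\section{Necessary and Sufficient Conditions}

Theorem \ref{suff} constructs codes whenever $\mathcal R<C$. Theorem \ref{nec} gives a bound for all finite parameters, which implies the matching converse. For $b<p_*$ we use the function
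\begin{equation}\label{alpha}
\alpha_b(q)=\exp\Bigl(-\int_{p_*}^q\frac{N(r)}{r-a_b(r)}\,dr\Bigr).
\end{equation}
It will be the fraction of candidates that survive to level $q$.

\begin{theorem}[Sufficient condition]\label{suff}
Assume (\ref{scale}) and (\ref{range}). If $\mathcal R<C$, then a feasible family of list intersection codes exists.
\end{theorem}

\begin{IEEEproof}
\emph{Parameters:} Take $t'\in(t,P_0s)$ and $q\in(p_*,q_\tau)$, and put $\ell'=t'/P(q)>\ell$. We choose $b<p_*$ and a finite $s'$ with $s'\alpha_b(q)=\ell'$, and write
\[
J=\ell'D_b(q)-s'D_b(p_*).
\]

If $s<\infty$, let $s'=s$. By Proposition \ref{curve}(ii) there is a $b$ with $\alpha_b(q)P(q)=t'/s$, and it stays above some $b_0>0$ as $t'\downarrow t$ and $q\uparrow q_\tau$. The monotonicity in Proposition \ref{curve}(i) gives $J\le\mathcal R+(\ell'-\ell)D_{b_0}(q_\tau)$.

If $s=\infty$, take $b$ close to $p_*$ and let $s'=\ell'/\alpha_b(q)$. Then $J\le\ell'D_b(q)$, which is arbitrarily close to $\ell'D_{p_*}(q)\le\mathcal R\ell'/\ell$.

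In either case we can fix the parameters so that $\ell'<2\ell$ and $J+m\ell'h(1-\ell/\ell')<C$.

Take a grid $p_*=r_0<r_1<\dots<r_H=q$ containing every $p_i<q$. For $j=0,\dots,H-1$ in turn, each transmitter with $p_i\le r_j$ makes one \emph{step}, with parameters $x=r_j$, $x'=r_{j+1}$, $a=a_b(r_j)$ and
\[
\kappa=\frac{x-a}{x'-a},\qquad \iota=\kappa\,d(x'\|x)+(1-\kappa)\,d(a\|x).
\]
Number the steps $u=1,\dots,U$, and let $\theta_u=\kappa_1\cdots\kappa_u$ and $\theta_0=1$. Put $\Delta=x'-x$. Since $x-a\ge p_*-b>0$, we have uniformly
\[
1-\kappa=\frac{\Delta}{x-a}+O(\Delta^2),\quad \iota=\frac{\Delta\,d(a\|x)}{x-a}+O(\Delta^2).
\]
By (\ref{alpha}) and Proposition \ref{curve}(iii), as the mesh tends to zero,
\begin{equation}\label{riemann}
\theta_U\to\alpha_b(q),\quad \sum_u\theta_{u-1}\iota_u\to\alpha_b(q)D_b(q)-D_b(p_*).
\end{equation}
Fix a grid for which $\ell''=s'\theta_U$ satisfies $\ell<\ell''<2\ell$, $\ell''P(q)>t$ and
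\begin{equation}\label{budget}
s'\sum_u\theta_{u-1}\iota_u+m\ell''h(1-\ell/\ell'')<C.
\end{equation}

\emph{Codebook Generation:} The initial candidate set is $\mathcal S_0=[M_0]$, where $M_0=M$ if $s<\infty$ and $M_0=\lfloor s'n\rfloor$ otherwise. Let $M_u=\lfloor\kappa_uM_{u-1}\rfloor$. Independently for each $u$, draw an i.i.d.\ sequence of uniform $M_u$-subsets of $[M_{u-1}]$. They are read as subsets of $\mathcal S_{u-1}$ by listing that set in increasing order.

\emph{Encoding:} In step $u$ the speaker finds the first subset in the sequence that contains exactly $\lfloor x'M_u\rfloor$ of its messages, or takes the first subset if there is none. This subset is $\mathcal S_u$. The speaker sends its index, and we count an error if the index exceeds $\exp(M_{u-1}\iota_u+\eta n)$, where $\eta>0$ is small.

After step $U$, let $E=M_U-L$. Each transmitter names $E$ elements of $\mathcal S_U$ that are absent from its list, or all of them if there are fewer than $E$. This takes at most $M_Uh(E/M_U)$ nats per transmitter.

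Each of these $U+m$ transmissions uses a classical channel code \cite{cover}, and all terminals proceed with the decoded value. By (\ref{budget}), for small $\eta$ they fit into $n$ channel uses at rates below $C$.

\emph{Decoding:} If some transmitter has named $E$ elements, the receiver deletes those from $\mathcal S_U$ and outputs the remaining $L$. Otherwise it knows exactly which elements of $\mathcal S_U$ are common to all lists, and it outputs an $L$-set containing as many of them as possible. In both cases it succeeds if $\mathcal S_U$ contains $T$ common messages.

\emph{Error Analysis:} The number of transmissions is fixed, so all are decoded correctly with probability tending to one. It remains to study the process with noiseless, unbounded indices, averaged over the codebooks.

Given the lists and the earlier sets, the law of $\mathcal S_u$ depends only on $\mathcal S_{u-1}$ and the speaker's list, and it is equivariant under permutations of $\mathcal S_{u-1}$. By Bayes' rule, given $\mathcal S_0,\dots,\mathcal S_u$, the lists are therefore independent, and the law of each is invariant under permutations of $\mathcal S_u$. It follows that, given the earlier sets, $\mathcal S_u$ is a uniform subset of $\mathcal S_{u-1}$ that is independent of the silent transmitters' lists. By Chebyshev's inequality, the densities of those lists among the candidates change by $o(1)$ in probability.

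Suppose the speaker has $k=(x+o(1))M_{u-1}$ messages in $\mathcal S_{u-1}$, and let $k'=\lfloor x'M_u\rfloor$. As $x=\kappa x'+(1-\kappa)a$, we have $\iota=h(x)-\kappa h(x')-(1-\kappa)h(a)$. So each subset in the sequence is suitable with probability
\[
\frac{\binom{M_u}{k'}\binom{M_{u-1}-M_u}{k-k'}}{\binom{M_{u-1}}{k}}=\exp\bigl(-M_{u-1}\iota_u+o(n)\bigr).
\]
With probability tending to one, the index is in range and the speaker's density becomes $x'+o(1)$.

By induction, the density of $\Lambda_i$ in $\mathcal S_U$ tends to $\max\{p_i,q\}$ in probability. Conditional independence and permutation invariance now show that $\mathcal S_U$ contains $(\ell''P(q)+o(1))n>T$ common messages, with probability tending to one. The error probability averaged over codebooks thus vanishes, and for each $n$ some codebook does at least as well as the average.
\end{IEEEproof}

\begin{theorem}[Necessary condition]\label{nec}
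Consider any list intersection code, with arbitrary finite parameters and error probability $\varepsilon$. Let $\mathbf p\in(0,1)^m$ be arbitrary and put
\[
\delta=\sum_i\Pr\{\mathrm{Bin}(M,p_i)<K_i\}.
\]
If $b\in(0,p_*]$, $q\in(p_*,1)$ and $LP(q)\le(1-\varepsilon-\delta)T$, then
\begin{equation}\label{conv}
nC\ge L\,D_b(q)-M\,D_b(p_*).
\end{equation}
Consequently, under (\ref{scale}) and (\ref{range}), every feasible family has $\mathcal R\le C$.
\end{theorem}

\begin{IEEEproof}
\emph{Independent Memberships:} Give transmitter $i$ a set $\Lambda_i'$ containing each message with probability $p_i$, all choices being independent. It privately draws a uniform $K_i$-subset $\Lambda_i$ of $\Lambda_i'$, or of $[M]$ if $\Lambda_i'$ is too small, and runs the code on $\Lambda_i$. The lists $\Lambda_i$ have the required law. Hence
\begin{equation}\label{hits}
\mathbb E\,\Bigl|g(Y^n)\cap\bigcap_i\Lambda_i'\Bigr|\ge(1-\varepsilon-\delta)T\ge LP(q).
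\end{equation}

\emph{Posteriors:} The probability of $y^k$ given all pairs $(\Lambda_i',\Lambda_i)$ is a product of $m$ factors, the $i$th depending only on $y^k$ and the $i$th pair. Channel use $k$ changes only factor $i_k$. Thus the pairs are independent given $Y^k$, and only the speaker's posterior changes at time $k$. Put
\[
x_{ij}(k)=\Pr\{j\in\Lambda_i'\mid Y^k\}.
\]
For each message $j$, the vector $(x_{ij}(k))_{i\le m}$ is a martingale of the kind in Proposition \ref{key}. Let $\lambda,\mu$ be the constants given there.

\emph{Information Bound:} Feedback does not increase the bound $nC$ on mutual information \cite{cover}, and the membership indicators are independent. Therefore
\begin{align*}
nC&\ge I(\Lambda_1',\dots,\Lambda_m';Y^n)\ge\sum_{j}\sum_i\mathbb E\,d(x_{ij}(n)\|p_i)\\
&\ge\mathbb E\sum_{j\in[M]}\Bigl(\lambda\prod_ix_{ij}(n)-\mu\Bigr)^+-MD_b(p_*)\\
&\ge\mathbb E\sum_{j\in g(Y^n)}\Bigl(\lambda\prod_ix_{ij}(n)-\mu\Bigr)-MD_b(p_*).
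\end{align*}
The product is the posterior probability that $j\in\bigcap_i\Lambda_i'$. By (\ref{hits}), the last expectation is at least $L(\lambda P(q)-\mu)=LD_b(q)$. This proves (\ref{conv}).

\emph{Limit:} For a feasible family, fix $q\in(p_*,q_\tau)$ and apply (\ref{conv}) with $p_i^{(n)}=K_i/M+M^{-1/3}$. Then $\delta\to0$, and the hypothesis holds for large $n$ because $P(q)<\tau$. If $s<\infty$, use $b^{(n)}=\min\{b,p_*^{(n)}\}$ for any $b\le p_*$. If $s=\infty$, use $b^{(n)}=p_*^{(n)}$, which makes the last term of (\ref{conv}) zero. Divide by $n$, let $n\to\infty$ using Proposition \ref{curve}(i), and then let $q\uparrow q_\tau$.
\end{IEEEproof}

\begin{remark}
For $m=1$, (\ref{ode}) gives $a_b\equiv b$. When $s<\infty$ the supremum in Definition \ref{rate} is attained at $b=(sp_1-t)/(s-\ell)$, and
\[
\mathcal R=sh(p_1)-\ell h(\tau)-(s-\ell)h(b).
\]
This is the exponent in the sufficient condition of \cite[Theorem 1]{ke}.
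\end{remark}

\begin{remark}
Inequality (\ref{conv}) also covers the sparse regime of \cite{ke}. Let $m=1$, let $T$ be bounded, and suppose $R=\lim\frac Tn\log\frac{MT}{KL}>0$. For a feasible family take $p_1=b=nK/M$, so that $\delta\to0$, and $q=(1-\varepsilon_n-\delta)T/L$. Since $d(q\|b)\ge q\log(q/b)-q$, we obtain $R\le C$. For memoryless channels and bounded $T$, the gap term in \cite[Corollary 2]{ke} can therefore be dropped. This one-transmitter case is just the classical rate-distortion converse.
\end{remark}

\section{Rate, Distortion and the Cost of a Common Message}

We first state the source coding result behind the threshold. Let $Z_i\sim\mathrm{Bernoulli}(p_i)$ be independent bits held by $m$ parties, with $\mathbf p\in(0,1)^m$, and let $Z=\prod_iZ_i$. In a \emph{protocol} the parties broadcast finitely many symbols from finite alphabets, one party at a time, using private randomness. The past symbols determine the speaker, and the whole transcript $\Pi$ determines an estimate $\hat Z$.

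\begin{definition}
The \emph{infinite-round rate-distortion function} $R(e_0,e_1)$ is the infimum of $I(Z_1,\dots,Z_m;\Pi)$ over all protocols with
\[
\Pr\{Z=1,\hat Z=0\}\le e_0,\quad \Pr\{Z=0,\hat Z=1\}\le e_1.
\]
\end{definition}

If $e_0/P_0+e_1/(1-P_0)\ge1$, a coin toss suffices and $R=0$.

\begin{corollary}\label{rd}
Let $e_0,e_1>0$ and $e_0/P_0+e_1/(1-P_0)<1$. Put $\beta=P_0-e_0$, $\alpha=\beta+e_1$ and $q=q_{\beta/\alpha}$. Then
\[
R(e_0,e_1)=\max_{0<b\le p_*}\bigl[\alpha D_b(q)-D_b(p_*)\bigr].
\]
The maximum is attained at the unique $b$ with $\alpha_b(q)=\alpha$.
\end{corollary}

\begin{IEEEproof}
The hypotheses give $P_0<\beta/\alpha<1$. As in Theorem \ref{nec}, the bits are independent given any part of the transcript, and their posteriors form a martingale to which Proposition \ref{key} applies. Since $\lambda>\mu>0$, the information is at least
\begin{align*}
&(\lambda-\mu)\Pr\{Z=\hat Z=1\}-\mu\Pr\{Z=0,\hat Z=1\}-D_b(p_*)\\
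&\qquad\ge\lambda\beta-\mu\alpha-D_b(p_*)=\alpha D_b(q)-D_b(p_*)
\end{align*}
for every $b$.

Conversely, $\alpha P(q)=\beta<P_0$, so Proposition \ref{curve}(ii) gives a unique $b$ with $\alpha_b(q)=\alpha$. Run the steps of Theorem \ref{suff} on a single message, with a parameter $b'<b$. In each step the speaker announces ``keep'' with probability $\kappa x'/x$ if its bit is $1$, and with probability $\kappa(1-x')/(1-x)$ if it is $0$. Otherwise it announces ``discard'' and the protocol stops. Its posterior moves from $x$ to $x'$ or to $a$, and the step reveals $\iota$ nats.

All steps are survived with probability $\theta_U$, and then $Z=1$ with probability $P(q)=\beta/\alpha$. On a fine grid $\theta_U>\alpha$. Accept the survivors with probability $\alpha/\theta_U$, using an independent coin. The error probabilities are then exactly $e_0$ and $e_1$. By (\ref{riemann}), the information tends to $\alpha D_b(q)-D_b(p_*)$ as the mesh tends to zero and $b'\uparrow b$.
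\end{IEEEproof}

\begin{remark}
Taking the infimum over $e_0+e_1=\varepsilon$ gives the rate at Hamming distortion $\varepsilon$. For two independent inputs, internal and external information coincide. So this also evaluates the distributional information complexity of AND studied in \cite{dfhl}, for product priors and every $\varepsilon>0$.
\end{remark}

Next suppose that messages are plentiful and that the receiver tolerates no wrong ones.

\begin{corollary}\label{price}
Let $m\ge2$, $p_1=\dots=p_m=p$, $L=T$ and $s=\infty$. The supremum of the values of $t$ for which a feasible family exists is $C/\rho_m(p)$, provided $C>0$, where
\[
\rho_m(p)=-\log a_p(1).
\]
As $p\to0$, $\rho_m(p)=(c_m+o(1))\,p^{1-m}$, with
\[
\log c_m=\int_0^\infty\Bigl[\frac1{1+x}-\Bigl(\frac1{m-1}+\frac{x}{1-e^{-x}}\Bigr)^{-1}\Bigr]dx .
\]
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorems \ref{suff} and \ref{nec}, since $\mathcal R=tD_p(1)$. By (\ref{inv}) and (\ref{Dode}),
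\[
\bigl(q^{-m}D_p(q)\bigr)'=mq^{-m-1}\log\frac{1-a_p(q)}{1-q},
\]
and $D_p(p)=0$. Hence
\begin{equation}\label{rho}
\rho_m(p)=m\int_p^1q^{-m-1}\log\frac{1-a_p(q)}{1-q}\,dq .
\end{equation}
Put $q=pr$. By continuous dependence in (\ref{ode}), $a_p(pr)/p$ converges locally uniformly to the solution of
\[
A'=-(m-1)\frac{A\log(r/A)}{r-A},\qquad A(1)=1 .
\]
For $\psi=\log(r/A)$ this equation reads $r\psi'=f(\psi)$, where $f(x)=1+(m-1)x/(1-e^{-x})$. So the solution exists for all $r\ge1$, and $\log r=\int_0^\psi dx/f(x)$.

Multiply (\ref{rho}) by $p^{m-1}$. The range $q>1/2$ contributes $O(p^{m-1})$. On the rest, the integrand in $r$ is at most $2mr^{-m}$. Dominated convergence gives the limit
\[
c_m=m\int_1^\infty r^{-m-1}(r-A)\,dr .
\]
The function $r^{-m}(r\psi-r+A)$ vanishes at $r=1$ and has derivative $mr^{-m-1}(r-A)$. Thus $c_m=\lim_{r\to\infty}\psi/r^{m-1}$, that is,
\[
\log c_m=\lim_{\psi\to\infty}\Bigl[\log\psi-(m-1)\int_0^\psi\frac{dx}{f(x)}\Bigr].
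\]
This is the stated integral.
\end{IEEEproof}

\begin{remark}
Numerically $c_2\approx1.41$, and $c_m$ decreases to $e^{-\gamma}\approx0.56$, where $\gamma$ is Euler's constant. If one transmitter simply names enough of its messages for the others to check, it spends $p^{1-m}\log(1/p)$ nats per common message. Interaction removes the logarithm. Never discarding a common message corresponds to putting $a\equiv0$ in (\ref{rho}), which gives the larger constant $m/(m-1)$.
\end{remark}

\section{Conclusions}

We have found the threshold for delivering $T$ messages common to $m$ independent lists within an output list of size $L$, when the densities are fixed and $T$ and $L$ are linear in the block length. As with one transmitter, the channel enters only through its capacity. The optimization over all interactive schemes reduces to the scalar equation (\ref{ode}), which also gives the lossy rate of the AND function. We have not treated dependent lists, simultaneous transmissions, or links of unequal capacity.

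\appendix

Here we prove the properties of the discard curves and the martingale inequality used in the converse. Let $\sigma(q)=\sqrt{q(1-q)}$. For $0<a\le q<1$ put $v=d(q\|a)$ and $\phi=\logit q-\logit a$. Then
\begin{equation}\label{inv}
v=q\phi-\log\frac{1-a}{1-q}=q\phi+\log\bigl(1-q(1-e^{-\phi})\bigr).
\end{equation}
For fixed $q$, both $v$ and $\phi$ increase from $0$ to $\infty$ as $a$ decreases from $q$ to $0$. We may thus regard $\phi$ as a function $\phi(q,v)$. It is continuous for $v\ge0$, increasing in $v$, smooth for $v>0$, and zero at $v=0$. Subscripts denote partial derivatives.

\begin{prop}\label{phi}
For $v>0$, with $\sigma=\sigma(q)$,
\begin{gather}
\phi_v=\frac1q+\frac1{\sigma^2(e^\phi-1)},\qquad \phi_q+\phi\phi_v=\frac1{\sigma^2},\label{id}\\
(\sigma\phi)_q\le0,\qquad \phi_{vv}<0,\qquad \phi_v+\sigma^2\phi^2\phi_{vv}\ge0 .\label{ineq}
\end{gather}
\end{prop}

\begin{IEEEproof}
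We have $\partial_ad(q\|a)=-(q-a)/\sigma(a)^2$ and $\partial_qd(q\|a)=\phi$. The first gives
\[
\phi_v=\frac1{q-a},\qquad \phi_{vv}=-\frac{\sigma(a)^2}{(q-a)^3}.
\]
The first identity in (\ref{id}) now follows from $e^\phi-1=(q-a)/(a(1-q))$. The second follows by differentiating $\phi(q,d(q\|a))=\logit q-\logit a$ in $q$. By (\ref{id}),
\[
\sigma\,(\sigma\phi)_q=(\tfrac12-q)\phi+1-\sigma^2\phi\phi_v=1-\tfrac\phi2\coth\tfrac\phi2\le0 .
\]
The last inequality holds because $(q-a)/(\sigma(q)\sigma(a))=2\sinh(\phi/2)\ge\phi$.
\end{IEEEproof}

\begin{prop}\label{curve}
(i) The curve $a_b$ exists and is positive on $[p_*,1]$, and
\begin{equation}\label{Dode}
D_b'(q)=N(q)\,\phi(q,D_b(q)).
\end{equation}
The function $D_b(q)$ is continuous and nondecreasing in $q\in[p_*,1]$, and nonincreasing in $b$. For $q<1$ it is continuous in $(\mathbf p,b)$.

(ii) For $q\in(p_*,1)$, $\alpha_b(q)$ is continuous and strictly decreasing in $b$, and tends to $0$ as $b\uparrow p_*$. Also $\alpha_b(q)P(q)\to P_0$ as $b\downarrow0$, uniformly in $q$.

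(iii) For $b<p_*$ and $q<1$,
\[
\int_{p_*}^qN(r)\alpha_b(r)\frac{d(a_b(r)\|r)}{r-a_b(r)}\,dr=\alpha_b(q)D_b(q)-D_b(p_*).
\]
\end{prop}

\begin{IEEEproof}
(i) The quotient in (\ref{ode}) is smooth and positive on $(0,1)^2$, and $N\ge1$ on $(p_*,1)$. So there is a unique local solution, and it is nonincreasing. The chain rule gives $D_b'=\phi+(N-1)\phi$, which is (\ref{Dode}). By (\ref{inv}),
\[
0\le D_b'\le\frac m{p_*}\Bigl(D_b+\log\frac1{1-q}\Bigr),
\]
so $D_b$ is bounded by Gronwall's inequality. Since $D_b\ge q\log(1/a_b)-\log2$, the solution stays away from $0$ and extends continuously to $q=1$. Solutions do not cross, which gives the monotonicity in $b$. For continuity, extend $a_b$ as a constant below $p_*$. The coefficient $(N-1)^+$ depends continuously on $\mathbf p$ in $L^1$, and Gronwall's inequality applies again.

(ii) Continuity and strict monotonicity follow from those of $a_b$. As $b\uparrow p_*$ the integral in (\ref{alpha}) diverges, because $r-a_{p_*}(r)=O(r-p_*)$. Finally,
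\[
\log\frac{P_0}{\alpha_b(q)P(q)}=\int_{p_*}^q\frac{N(r)\,a_b(r)}{r(r-a_b(r))}\,dr,
\]
which lies between $0$ and $mb/(p_*(p_*-b))$.

(iii) Differentiate $\alpha_bD_b$, using (\ref{Dode}) and the identity $d(r\|a)+d(a\|r)=(r-a)(\logit r-\logit a)$.
\end{IEEEproof}

We now construct the function behind the converse. Fix $\lambda>\mu>0$. For $\mathbf p\in(0,1)^m$ let
\[
Q(q)=\frac{P(q)}{\max\{p_*,q\}}=\max_i\prod_{j\ne i}\max\{p_j,q\}.
\]
The function $q(1-e^{-\lambda Q(q)})$ increases strictly from $0$ to $1-e^{-\lambda}$. So there is a unique $\hat q\in(0,1)$ with
\begin{equation}\label{exit}
\hat q\bigl(1-e^{-\lambda Q(\hat q)}\bigr)=1-e^{-\mu},
\end{equation}
and it is continuous in $\mathbf p$. By (\ref{inv}), the number $\lambda\hat qQ(\hat q)-\mu$ is positive and
\begin{equation}\label{fit}
\phi\bigl(\hat q,\lambda\hat qQ(\hat q)-\mu\bigr)=\lambda Q(\hat q).
\end{equation}
Note that $P(\hat q)\ge\hat qQ(\hat q)$, with equality if $\hat q\ge p_*$. Let $v\ge0$ solve
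\begin{equation}\label{back}
v'=N(q)\,\phi(q,v)\ \text{ on }(0,\hat q],\qquad v(\hat q)=\lambda P(\hat q)-\mu .
\end{equation}
A solution exists by Peano's theorem, and if it reaches zero it stays there for smaller $q$. Because $\phi$ increases in $v$, the distance between two solutions cannot grow as $q$ decreases. This gives uniqueness. As $\phi$ is locally bounded, it also gives continuous dependence on $\mathbf p$, uniformly in $q$. The solution is constant near $0$, and we define $V(\mathbf p)$ to be that constant.

\begin{prop}\label{V}
$V(\mathbf p)\ge(\lambda\prod_ip_i-\mu)^+$, and $V(\mathbf p)+\sum_ih(p_i)$ is concave in each $p_i$ when the other coordinates are fixed.
\end{prop}

\begin{IEEEproof}
\emph{Lower bound.} We know that $V\ge0$. If $\hat q\le p_*$, then $V=\lambda P_0-\mu$. Otherwise put $F=\lambda P-\mu$ on $[p_*,\hat q]$, so that $F=\lambda qQ-\mu$ and $F'=N\lambda Q$. On this interval $q(1-e^{-\lambda Q})\le1-e^{-\mu}$, so (\ref{inv}) gives $\phi(q,F^+)\le\lambda Q$. Hence $F-v$ is nondecreasing wherever it is positive. It vanishes at $\hat q$, so $F(p_*)\le v(p_*)=V$.

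\emph{Setup for concavity.} Fix $i$ and the $p_j$ with $j\ne i$. Write $x=p_i$, $V=V(x)$, $v=v(q;x)$ and
\[
\nu(q)=|\{j\ne i:p_j<q\}|,\qquad B(q)=\prod_{j\ne i}\max\{p_j,q\}.
\]
Thus $B'=\nu B/q$. Since $h''=-1/\sigma^2$, it suffices to show that $V$ is $C^1$ and that $\sigma(x)^2V''(x)\le1$ at all but finitely many $x$.

Let $\bar q$ solve (\ref{exit}) with $B$ in place of $Q$. It does not depend on $x$. If $x\le\bar q$, then $Q(\bar q)=B(\bar q)$ and $\hat q=\bar q$. If $x>\bar q$, then $\hat q\le\bar q<x$, because $Q\ge B$. Put $\zeta=\min\{x,\hat q\}$. Below $\zeta$, equation (\ref{back}) reads $v'=\nu\phi$, which does not involve $x$.

Call $x$ \emph{regular} if $x\ne\bar q$ and $\zeta\ne p_j$ for all $j\ne i$. Only finitely many $x$ are not regular. Indeed, for $x>p_j$ the value $Q(p_j)=xB(p_j)/p_j$ is strictly increasing in $x$, so $\hat q=p_j$ for at most one such $x$.

Let $x$ be regular with $V(x)>0$. Then $v>0$ throughout, $\nu$ is constant near $\zeta$, and $v$ is smooth in $x$. On $(0,\zeta)$ the derivatives $y=\partial_xv$ and $z=\partial_x^2v$ satisfy
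\begin{equation}\label{var}
y'=\nu\phi_v\,y,\qquad z'=\nu\phi_v\,z+\nu\phi_{vv}\,y^2,
\end{equation}
where primes on $v,y,z$ refer to $q$. We write $y(\zeta)$ and $z(\zeta)$ for their left limits at $\zeta$. Except in Case 3 below, we show that
\begin{equation}\label{two}
0<\sigma(x)\,y\le\sigma(q)\,\phi(q,v),\qquad \sigma(x)^2z\le1
\end{equation}
at $q=\zeta$, and then that (\ref{two}) persists for smaller $q$.

\emph{Case 1: $x<\bar q$.} Here $\zeta=x$ and $v(x;x)=w(x)$, where $w$ solves $w'=(\nu+1)\phi(q,w)$ with $w(\bar q)=\lambda\bar qB(\bar q)-\mu$. The function $w$ does not depend on $x$. Differentiating $v(x;x)=w(x)$ gives $y+\nu\phi=(\nu+1)\phi$, so
\[
y(\zeta)=\phi(x,w(x)).
\]
Differentiating this in turn gives $z+\nu\phi_v\phi=\phi_q+(\nu+1)\phi\phi_v$. By (\ref{id}), $z(\zeta)=1/\sigma(x)^2$. Both upper bounds in (\ref{two}) hold with equality.

\emph{Case 2: $x>\bar q$ and $\nu(\hat q)\ge1$.} Here $\zeta=\hat q>p_*$, and $Q=xB/q$ near $\zeta$. By (\ref{fit}), at $q=\zeta$,
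\begin{equation}\label{c2}
\phi=\lambda xB(\zeta)/\zeta,\qquad \zeta(1-e^{-\phi})=1-e^{-\mu}.
\end{equation}
Let $\dot\zeta=d\zeta/dx$ and $\omega=\phi/(e^\phi-1)\in(0,1)$. Computing $d\log\phi/dx$ from each equation in (\ref{c2}) gives $1/x+(\nu-1)\dot\zeta/\zeta=-\dot\zeta/(\omega\zeta)$. Hence
\[
\dot\zeta=-\frac{\zeta}{x\,(\nu-1+1/\omega)} .
\]
Differentiate $v(\zeta;x)=\lambda xB(\zeta)-\mu$. The terms in $\dot\zeta$ cancel by (\ref{c2}), leaving
\[
y(\zeta)=\lambda B(\zeta)=\zeta\phi/x .
\]
Differentiating $y(\zeta)=\lambda B(\zeta)$ and using (\ref{id}) gives
\[
z(\zeta)=\nu y\dot\zeta\Bigl(\frac1\zeta-\phi_v\Bigr)=\frac{\zeta}{x^2(1-\zeta)}\cdot\frac{\nu\omega}{\nu-1+1/\omega}.
\]
The last factor is at most $1$. Since $x>\zeta$, we have $(1-x)/x\le(1-\zeta)/\zeta$, and both inequalities in (\ref{two}) follow.

\emph{Case 3: $x>\bar q$ and $\nu(\hat q)=0$.} Near $x$, $V=\lambda x\prod_{j\ne i}p_j-\mu$ is affine, so $V''=0$. Again $y(\zeta)=\lambda B(\zeta)$.

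\emph{Propagation.} Consider Cases 1 and 2. By (\ref{var}), $y$ stays positive, and along the solution
\[
\Bigl(\frac{\sigma(q)\phi}{y}\Bigr)'=\frac{(\sigma\phi)_q}{y}\le0 .
\]
So the first part of (\ref{two}) holds for all $q\le\zeta$. Using it together with (\ref{ineq}),
\[
\Bigl(\frac{1-\sigma(x)^2z}{y}\Bigr)'=-\frac\nu y\bigl(\phi_v+\sigma(x)^2y^2\phi_{vv}\bigr)\le0 .
\]
So the second part also holds for all $q\le\zeta$. For small $q$ we have $z=V''(x)$, and hence $\sigma(x)^2V''(x)\le1$.

\emph{Continuity of $V'$.} At regular points with $V>0$,
\[
V'(x)=y(\zeta)\exp\Bigl(-\int_0^\zeta\nu\phi_v\,dq\Bigr)>0 .
\]
Here $y(\zeta)$ equals $\phi(x,w(x))$ for $x<\bar q$ and $\lambda B(\hat q)$ for $x>\bar q$. These expressions are continuous, and they agree at $\bar q$ by (\ref{fit}). Thus $V$ is $C^1$ and increasing on the open set $\{V>0\}$, which must therefore be empty or an interval $(x_0,1)$.

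If $x_0>0$, then $V=0$ on $(0,x_0]$. Case 3 does not occur near $x_0$, since in that case $V$ equals the positive continuous function $\lambda P(\hat q)-\mu$. So (\ref{two}) at a fixed small $q$ gives
\[
\sigma(x)V'(x)\le\sigma(q)\,\phi(q,V(x))\to0\quad\text{as }x\downarrow x_0 .
\]
Hence $V$ is $C^1$ on all of $(0,1)$, which completes the proof.
\end{IEEEproof}

\begin{prop}\label{key}
Let $\mathbf p\in(0,1)^m$, $b\in(0,p_*]$ and $q\in(p_*,1)$. There are $\lambda>\mu>0$ with $\lambda P(q)-\mu=D_b(q)$ and the following property. Let $\mathbf x(0)=\mathbf p,\mathbf x(1),\dots,\mathbf x(n)$ be any martingale in $[0,1]^m$, on a finite probability space, in which each step changes only one coordinate, chosen as a function of the past. Then
\[
\sum_i\mathbb E\,d(x_i(n)\|p_i)\ge\mathbb E\Bigl(\lambda\prod_ix_i(n)-\mu\Bigr)^+-D_b(p_*).
\]
\end{prop}

\begin{IEEEproof}
Let $a=a_b(q)<q$ and $\phi=\logit q-\logit a$. Take
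\[
\mu=\log\frac{1-a}{1-q},\qquad \lambda=\frac{\phi}{Q(q)}\ge\phi>\mu .
\]
By (\ref{inv}), $q$ solves (\ref{exit}) and $\lambda P(q)-\mu=q\phi-\mu=D_b(q)$. By (\ref{Dode}) and uniqueness, $D_b$ is the solution of (\ref{back}) on $[p_*,q]$. Hence $V(\mathbf p)=D_b(p_*)$.

For $\eta\in(0,1)$, the martingale $\tilde{\mathbf x}=\eta\mathbf p+(1-\eta)\mathbf x$ starts at $\mathbf p$, stays in $(0,1)^m$, and changes one coordinate at a time. Proposition \ref{V} and Jensen's inequality, applied at each step, give
\begin{multline*}
\mathbb E\Bigl[\Bigl(\lambda\prod_i\tilde x_i(n)-\mu\Bigr)^++\sum_ih(\tilde x_i(n))\Bigr]\\
\le D_b(p_*)+\sum_ih(p_i).
\end{multline*}
Let $\eta\to0$, and note that $h(p_i)-\mathbb E\,h(x_i(n))=\mathbb E\,d(x_i(n)\|p_i)$.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{ke}
M. A. Ko\c{c}ak and E. Erkip, ``Communicating lists over a noisy channel.'' arXiv:1410.3013 (2014).

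\bibitem{kaspi}
A. H. Kaspi, ``Two-way source coding with a fidelity criterion.'' \emph{IEEE Transactions on Information Theory} 31.6 (1985).

\bibitem{mi}
N. Ma and P. Ishwar, ``The infinite-message limit of two-terminal interactive source coding.'' \emph{IEEE Transactions on Information Theory} 59.7 (2013). arXiv:0908.3512.

\bibitem{mig}
N. Ma, P. Ishwar, and P. Gupta, ``Interactive source coding for function computation in collocated networks.'' \emph{IEEE Transactions on Information Theory} 58.7 (2012). See also N. Ma and P. Ishwar, arXiv:1001.1763.

\bibitem{bgpw}
M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, ``From information to exact communication.'' \emph{Proceedings of the 45th ACM Symposium on Theory of Computing} (2013).

\bibitem{fhly}
Y. Filmus, H. Hatami, Y. Li, and S. You, ``Information complexity of the AND function in the two-party, and multiparty settings.'' arXiv:1703.07833 (2017).

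\bibitem{dfhl}
Y. Dagan, Y. Filmus, H. Hatami, and Y. Li, ``Trading information complexity for error.'' \emph{Theory of Computing} 14 (2018). arXiv:1611.06650.

\bibitem{hw}
J. H{\aa}stad and A. Wigderson, ``The randomized communication complexity of set disjointness.'' \emph{Theory of Computing} 3 (2007).

\bibitem{cover}
T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\end{thebibliography}
\end{document}
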